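# How far must prices move? Dimension-free bounds for dual subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study price adjustment for concave maximization under linear resource constraints, where producers optimize up to a known tolerance $\varepsilon\ge0$. We ask what total Euclidean distance the posted prices must travel before they reach dual accuracy $\delta$. For normalized problems with an unrestricted number of resources, and for $\varepsilon$ at most a small multiple of $\delta$, the worst-case answer is $\Theta\big(\sqrt{\ln(1/\delta)}+\varepsilon/\delta^2\big)$. The lower bound applies to every process, however many rounds it uses. The upper bound is attained within $O(1/\delta^2)$ rounds by a new dual subgradient method, which observes only excess supplies and does not accumulate the producers' errors. By contrast, the averaging method of Nesterov and Shikhman, with its standard parameters, may travel $\Omega(\ln(1/\delta))$ under exact responses and may need $\Omega(\varepsilon^2/\delta^8)$ rounds under inexact ones.

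**Keywords:** convex programming, dual subgradient methods, path length, inexact oracle, lower bounds, resource allocation

## 1 Introduction

A dual subgradient method can be read as a market mechanism. A manager posts prices of resources, producers respond, and the observed excess supply determines the next prices. Nesterov and Shikhman [11] stressed that every iterate is then put into practice, so that convergence of historical averages is not enough. Their dual subgradient method with averaging (DSMA), built on [10], has the rate $O(1/\sqrt t)$ along the whole sequence and never asks for the producers' profits. They propose it as a model of a market which settles instead of oscillating.

A convergence rate, however, does not measure oscillation. Our goal is to measure it directly, by the total distance that the posted prices travel, and to find out how small this distance can be. We also drop the requirement in [11] that producers optimize exactly, and let them forgo a revenue of at most $\varepsilon$. The two issues are linked: such producers may ignore small price changes, so a manager who moves prices gently learns little.

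Choose units such that all excess supplies and one equilibrium price vector have norm at most one. Let the number of resources be unrestricted, and let $\varepsilon$ be at most a small multiple of the required accuracy $\delta$. We prove that the least price movement which can be guaranteed is of the order

$$\sqrt{\ln\frac1\delta}+\frac{\varepsilon}{\delta^2}.$$

No speed has to be given up for this. After $t$ rounds our method has moved the prices by $O(\sqrt{\ln t}+\varepsilon t)$ and holds a primal-dual pair with error $O(1/\sqrt t+\varepsilon)$. The price vector posted in round $t$ has error $O(1/\sqrt t+\varepsilon\ln t)$. The method needs $\varepsilon$ and the two normalizing constants, but no time horizon and no function values.

Each of the two standard schemes has a drawback here. The classical subgradient method does not accumulate errors, cf. [6], but its steps add up to the order $1/\delta$ even if $\varepsilon=0$. DSMA takes much shorter steps. We show that, with the parameters suggested in [11], it may still travel a distance of the order $\ln(1/\delta)$. Moreover, it can guarantee $O(1/\delta^2)$ rounds only if $\varepsilon=O(\delta^3)$.

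Path lengths have been studied mainly for particular dynamics. For the subgradient flow, a classical estimate [1] bounds $\int s\|\dot p(s)\|^2ds$, and the length $O(\sqrt{\ln(1/\delta)})$ follows by the Cauchy–Schwarz inequality. This flow uses subgradients of least norm, which the producers' responses do not reveal. In [5], gradient descent and gradient flow on quadratics are shown to have worst-case length $\Theta(\min\{\sqrt m,\sqrt{\ln\kappa}\})$, where $m$ is the dimension and $\kappa$ the condition number. In [2], movement is minimized when entire nested convex sets are revealed. In [8], movement bounds of this kind serve as a tool for obtaining oracle rates in non-Euclidean norms. In [4], fast gradient methods are shown to accumulate oracle errors necessarily. Our term $\varepsilon/\delta^2$ expresses a similar conflict, with calm prices in place of acceleration. We know of no earlier matching bounds on the movement of arbitrary subgradient methods, even for $\varepsilon=0$.

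Several ingredients are borrowed. Testing a new subgradient against an aggregated one goes back to Wolfe [13]; see [7] for a related method without line search. Querying ahead of an averaged point resembles the interpolation in [3]. Lemma 4 adapts the suffix-averaging argument of [12], and our test problems are variants of the maximum-of-coordinates functions of [9]. The main new step is Lemma 3, which shows that the movements on successive time scales are square summable.

Section 2 presents the method and Section 3 the lower bounds. Section 4 treats resource allocation. The Appendix contains the proofs of Lemmata 1, 2 and 4.

Throughout, $\|\cdot\|$ is the Euclidean norm, $p^{(j)}$ is the $j$-th component of $p$, and $e_j$ is the $j$-th coordinate vector. Positive parts $(\cdot)_+$, minima and inequalities of vectors are componentwise. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

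## 2 Dual subgradient method with extrapolation

Let $X\subset\mathbb R^n$ be convex and compact, $f$ concave on $\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The primal problem is

$$f^*=\max_{x\in X}\{f(x): Ax\le b\}.\tag{1}$$

Its dual is $\Psi^*=\min_{p\ge0}\Psi(p)$, where

$$\Psi(p)=\max_{x\in X}\ell_x(p),\qquad \ell_x(p)=f(x)+\langle b-Ax,p\rangle.\tag{2}$$

**Assumption 1 (Normalized problem)** *Some $\bar x\in X$ satisfies $A\bar x<b$. Moreover, $\|b-Ax\|\le1$ for all $x\in X$, and some dual solution $p^*$ satisfies $\|p^*\|\le1$.*

The Slater condition gives $f^*=\Psi^*$ and the existence of dual solutions. The two bounds only fix the units: if they hold with constants $L$ and $R$, divide $A$ and $b$ by $L$, and $f$ by $LR$. Errors are then measured in units of $LR$, and prices in units of $R$. Note that $\Psi$ is convex and 1-Lipschitz.

**Assumption 2 (Approximate responses)** *A tolerance $\varepsilon\in[0,1]$ is known. When prices $p[t]\ge0$ are posted, the producers respond by some $y[t]\in X$ with*

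$$\ell_{y[t]}(p[t])\ge\Psi(p[t])-\varepsilon,\tag{3}$$

*and the excess supply $g[t]=b-Ay[t]$ is observed.*

**Definition 1 (Price movement)** *A price adjustment process is a rule, possibly randomized, which starts at $p[0]=0$ and selects $p[t+1]\in\mathbb R^m_+$ from the earlier prices, responses and excess supplies. It may use all data except $A$. Its movement is*

$$V[t]=\sum_{s=0}^{t-1}\|p[s+1]-p[s]\|.\tag{4}$$

Our method keeps posted prices $p[t]$, reference prices $q[t]$, a production plan $x[t]$ and a counter $N[t]$. For integers $N\ge64$ put

$$\begin{gathered}\sigma_N=\frac8{\sqrt N},\qquad \alpha_N=\frac8N,\qquad \eta_N=\frac1{\sqrt N},\qquad \tau_N=\eta_N+\frac{\varepsilon N}8,\\ \beta_N=1-(1-\alpha_N)\frac{\tau_{N+1}}{\tau_N},\qquad h_N=\alpha_N\tau_{N+1}.\end{gathered}\tag{5}$$

> **Dual Subgradient Method with Extrapolation (DSME)**
>
> **0.** Post $p[0]=0$. Set $x[1]=y[0]$, $q[1]=0$, $p[1]=(-\tau_{64}\,g[0])_+$ and $N[1]=64$.
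>
> In round $t\ge1$, with $N=N[t]$:
>
> **1.** Post $p[t]$, observe $g[t]$, and put $v[t]=(q[t]-p[t])/\tau_N$.
>
> **2.** *Extrapolation.* If $\langle g[t],v[t]\rangle\ge\frac78\sigma_N^2$, keep the plan and the counter, and set
> $$q[t+1]=q[t]-\eta_Nv[t],\qquad p[t+1]=(p[t]-\eta_Nv[t])_+.$$
>
> **3.** *Averaging.* Otherwise set $N[t+1]=N+1$ and
> $$q[t+1]=(1-\beta_N)q[t]+\beta_Np[t],\qquad p[t+1]=(p[t]-h_Ng[t])_+,$$
> $$x[t+1]=(1-\alpha_N)x[t]+\alpha_Ny[t].$$

The vector $-v[t]$ is the recent price trend, and the manager follows it only if the current excess demand confirms it. Otherwise the manager takes a very short subgradient step, whose purpose is to elicit another response.

We have $|\tau_{N+1}/\tau_N-1|\le1/N$. Hence, writing $\xi_N=\tau_N\sigma_N^2$,

$$\frac7N\le\beta_N\le\frac9N,\qquad \frac7{64}\xi_N\le h_N\le\frac9{64}\xi_N,\qquad \xi_N=8\varepsilon+64N^{-3/2}.\tag{6}$$

In particular, the steps $h_N$ are summable if $\varepsilon=0$. The first lemma relates the trend to the feasibility of the plan.

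**Lemma 1 (Price trend)** *For all $t\ge1$ we have $q[t]\ge0$, $x[t]\in X$, and*

$$v[t]\le b-Ax[t],\qquad \|v[t]\|\le\sigma_{N[t]}.$$

As a consequence,

$$f(x[t])+\langle v[t],u\rangle\le\Psi(u)\quad\text{for all }u\ge0.\tag{7}$$

We track the dual error, a primal-dual gap, and the distance to equilibrium:

$$G[t]=\Psi(q[t])-\Psi^*,\qquad E[t]=\Psi(q[t])-f(x[t])-\langle v[t],p[t]\rangle,\qquad D[t]=\tfrac12\|p[t]-p^*\|^2.$$

Taking $u=p^*$ in (7) gives

$$\langle v[t],p[t]-p^*\rangle\ge G[t]-E[t].\tag{8}$$

Put $M_i=64\cdot2^i$ for $i\ge0$. *Block $i$* consists of the rounds with $M_i\le N[t]<M_{i+1}$.

**Lemma 2 (Effect of one round)** *Let $t\ge1$ and $N=N[t]$. In an extrapolation round, $\Psi(p[t])\le\Psi(q[t])$ and*

$$\begin{aligned}G[t+1]&\le G[t]-\tfrac34\eta_N\sigma_N^2,\\ E[t+1]&\le E[t]+\tfrac14\eta_N\sigma_N^2,\\ D[t+1]&\le D[t]-\eta_N(G[t]-E[t])+\tfrac12\eta_N^2\sigma_N^2.\end{aligned}\tag{9}$$

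*In an averaging round,*

$$G[t+1]\le G[t]+9r_N,\qquad E[t+1]\le\Big(1-\frac7N\Big)E[t]+82r_N,\qquad D[t+1]\le D[t]+\xi_N^2.\tag{10}$$

*Here $r_N\ge0$, and the sum of these numbers over the averaging rounds of block $i$ is at most $C(\varepsilon+M_i^{-3/2})$.*

According to (9), an extrapolation approaches $p^*$ when $G$ exceeds $E$ sufficiently. Future extrapolations force the present $G$ to be large, while past ones may have inflated $E$. Since $\frac34>\frac14$, the first effect dominates for every pair of extrapolations.

To make this precise, fix $T\ge1$. Let $J$ be the block of round $T$, and let $\mathcal S$ be the set of extrapolation rounds $t<T$. Write $\eta[t]=\eta_{N[t]}$ and $\sigma[t]=\sigma_{N[t]}$, and put

$$\bar N=N[T],\qquad \omega=1+\varepsilon\sqrt{\bar N},\qquad W_i=\sum_{t\in\mathcal S\text{ in block }i}\eta[t]\sigma[t].$$

By Lemma 1, $W_i$ bounds the movement caused by the extrapolations in block $i$.

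**Lemma 3 (Square summability)** *For every $T\ge1$,*

$$D[T]+\sum_{i=0}^JW_i^2\le C\omega^2,\qquad \max\{E[T],G[T]\}\le\frac{C\omega}{\sqrt{\bar N}},\qquad T\le C\omega\bar N.$$

**Proof:**

We have $\|p[1]\|\le\tau_{64}\le9$. Hence $D[1]\le50$ and $E[1]=\Psi(0)-f(y[0])+\tau_{64}\|v[1]\|^2\le10$.

Let $t\le T$ lie in block $i$, and put $\kappa_i=\varepsilon(J-i+1)+M_i^{-3/2}$. Summing the estimates for $G$ from $t$ to $T-1$ and using $G[T]\ge0$, we get

$$G[t]\ge\frac34\sum_{s\in\mathcal S,\ s\ge t}\eta[s]\sigma[s]^2-C\kappa_i.\tag{11}$$

Next, $0\le1-7/N\le N^2/(N+1)^2$. Thus $N[s]^2(E[s])_+$ grows by at most $\frac14N^2\eta_N\sigma_N^2$ in an extrapolation round, and by at most $82(N+1)^2r_N$ in an averaging round. Its initial value and the averaging rounds before $t$ contribute at most

$$C+C\sum_{l\le i}M_l^2\big(\varepsilon+M_l^{-3/2}\big)\le CM_i^2\kappa_i.$$

Therefore

$$E[t]\le\frac14\sum_{s\in\mathcal S,\ s<t}\frac{N[s]^2}{N[t]^2}\,\eta[s]\sigma[s]^2+C\kappa_i\ \le\ \frac14\,\sigma[t]^2\sum_{s\in\mathcal S,\ s<t}\eta[s]+C\kappa_i.\tag{12}$$

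Insert (11) and (12) into the estimate for $D$ in (9), and sum the estimates for $D$ over the rounds $1,\dots,T-1$. For $s<t$ in $\mathcal S$, the product $\eta[s]\eta[t]\sigma[t]^2$ appears with coefficient $-\frac34$ in round $s$ and with coefficient $\frac14$ in round $t$. The square $\eta[t]^2\sigma[t]^2$ appears with coefficient $-\frac34+\frac12$. Moreover, the numbers $\eta[t]$ with $t\in\mathcal S$ in block $i$ sum to at most $\sqrt{M_i}\,W_i$. We obtain

$$D[T]+\frac14\sum_{s,t\in\mathcal S}\eta[s]\eta[t]\min\{\sigma[s]^2,\sigma[t]^2\}\le D[1]+\sum_{64\le N<\bar N}\xi_N^2+C\sum_{i=0}^J\kappa_i\sqrt{M_i}\,W_i.$$

Put $W=(\sum_iW_i^2)^{1/2}$. If $s$ and $t$ lie in the same block, the minimum is at least $\frac12\sigma[s]\sigma[t]$. So the double sum is at least $\frac12W^2$. On the right-hand side, $\sum\xi_N^2\le C\omega^2$ by (6), and

$$\sum_{i=0}^J\kappa_i\sqrt{M_i}=\varepsilon\sum_{i=0}^J(J-i+1)\sqrt{M_i}+\sum_{i=0}^J\frac1{M_i}\le C\omega.$$

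Hence $D[T]+\frac18W^2\le C\omega^2+C\omega W$, which yields the first assertion.

The first inequality in (12), taken at $t=T$, now gives

$$E[T]\le\frac C{\bar N^2}\sum_{i=0}^JM_i^{3/2}W_i+C\kappa_J\le\frac{C\omega}{\sqrt{\bar N}}.$$

By (8) and Lemma 1, $G[T]\le E[T]+\sigma_{\bar N}\sqrt{2D[T]}$. This proves the second assertion.

Finally, each extrapolation in block $i$ adds at least $4/M_i$ to $W_i$. Thus $|\mathcal S|\le\sum_iM_iW_i\le C\omega\bar N$. Since $T=1+(\bar N-64)+|\mathcal S|$, the third assertion follows. □

The reference prices are not posted, so the posted ones need a separate estimate.

**Lemma 4 (Posted prices)** *For every $T\ge1$,*

$$\Psi(p[T])-\Psi^*\le\frac{C\omega}{\sqrt{\bar N}}+C\varepsilon\ln\bar N.$$

We can now prove the main result on DSME.

**Theorem 1 (Convergence and movement of DSME)** *Let Assumptions 1 and 2 hold. For all $t\ge1$, DSME satisfies:*

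*(i) each of $\Psi(q[t])-\Psi^*$, $|f(x[t])-f^*|$ and $\|(Ax[t]-b)_+\|$ is at most $C\big(1/\sqrt t+\varepsilon\big)$;*

*(ii) $\Psi(p[t])-\Psi^*\le C\big(1/\sqrt t+\varepsilon\ln(t+1)\big)$;*

*(iii) $V[t]\le C\big(\sqrt{\ln(t+1)}+\varepsilon t\big)$ and $\|p[t+1]-p[t]\|\le C(1/t+\varepsilon)$.*

**Proof:**

We apply Lemma 3 with $T=t$, and note that $\bar N\le t+63$. If $\omega\le2$, then $\bar N\ge ct$. Otherwise $1/\sqrt{\bar N}<\varepsilon$. In both cases

$$\frac\omega{\sqrt{\bar N}}=\frac1{\sqrt{\bar N}}+\varepsilon\le C\Big(\frac1{\sqrt t}+\varepsilon\Big).\tag{13}$$

This bounds $G[t]$. By Lemma 1, it also bounds $\|(Ax[t]-b)_+\|\le\|v[t]\|$. Since $\|p[t]\|\le C\omega$, we have

$$f^*-f(x[t])\le\Psi(q[t])-f(x[t])=E[t]+\langle v[t],p[t]\rangle\le\frac{C\omega}{\sqrt{\bar N}}.\tag{14}$$

Conversely, (7) at $u=p^*$ gives $f(x[t])-f^*\le\|v[t]\|$. This proves (i). Assertion (ii) follows from Lemma 4 and (13).

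By (6) and the Cauchy–Schwarz inequality,

$$V[t]\le\|p[1]\|+\sum_{64\le N<\bar N}h_N+\sum_{i=0}^JW_i\le C(1+\varepsilon\bar N)+C\omega\sqrt{J+1}.$$

Here $J+1\le\min\{C\ln(t+1),\bar N\}$, which gives the first bound in (iii). Round $t$ moves the prices by at most $\max\{8/\bar N,h_{\bar N}\}\le C(1/\bar N+\varepsilon)$. The second bound thus follows from (13) and $\varepsilon\le1$. □

For exact responses, all posted prices converge at the rate $O(1/\sqrt t)$, and the movement is $O(\sqrt{\ln t})$. We do not know whether the logarithm in (ii) can be avoided. It plays no role in the results below.

## 3 Lower bounds on price movement

Throughout this section, $0<\delta\le1/16$ and $0\le\varepsilon\le\delta$. We call $p\ge0$ *$\delta$-optimal* if $\Psi(p)-\Psi^*\le\delta$.

### 3.1 Test problems

Consider $K$ goods and $m=5K^2$ resources. One unit of good $k$ uses $a_k\in(0,\frac12]$ units of resource $j_k$, where $j_1,\dots,j_K$ are distinct. With $\rho=1/\sqrt K$ and $\zeta=\delta/(5K)$, put

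$$\begin{gathered}X=\Big\{x\in\mathbb R^K_+:\sum_kx^{(k)}\le1\Big\},\qquad f(x)=\rho\sum_ka_kx^{(k)},\\ Ax=\sum_ka_kx^{(k)}e_{j_k},\qquad b=(\zeta,\dots,\zeta)^T.\end{gathered}\tag{15}$$

Only $A$ depends on the indices $j_k$. The dual objective function is

$$\Psi(p)=\max_k\,a_k\big(\rho-p^{(j_k)}\big)_++\zeta\sum_jp^{(j)}.$$

Every dual solution lies between $0$ and $\rho\sum_ke_{j_k}$, so its norm is at most one. Evaluating $\Psi$ at the latter vector gives $\Psi^*\le\delta$. Further, $\bar x=0$ is a Slater point, and $\|b-Ax\|\le\zeta\sqrt m+\frac12\le1$ on $X$. Hence Assumption 1 holds.

Given a threshold $\vartheta\ge0$, let $\nu(p)$ be the least $k$ with $p^{(j_k)}\le\vartheta$. If there is none, put $\nu(p)=K+1$ and let the producer give some fixed exact response. For $\nu(p)\le K$ we use two specifications.

**Problem A (exact responses).** Take $K=\lfloor\log_4(1/\delta)\rfloor-1$, $a_k=2^{-k}$ and $\vartheta=\rho/2$. Good $k=\nu(p)$ earns at least $a_k\rho/2$, and no later good can earn more. The producer supplies one unit of the first most profitable good among $1,\dots,k$. This is an exact response. Since $\sqrt K\le2^{K-1}$, we have $\Psi(p)\ge4^{-K}\ge4\delta$.

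**Problem B (approximate responses).** Take $K=\lfloor1/(64\delta^2)\rfloor$, $a_k=\frac12$ and $\vartheta=2\varepsilon$. The producer supplies one unit of good $\nu(p)$. It earns at least $\rho/2-\varepsilon$, and no bundle earns more than $\rho/2$. So (3) holds. Since $\rho\ge8\delta$, we have $\Psi(p)\ge3\delta$.

Both problems have the following properties:

- **(P1)** If $\nu(p)\le K$, the response to $p$ and its excess supply are determined by $p$ and $j_1,\dots,j_{\nu(p)}$.
- **(P2)** If $p$ is $\delta$-optimal, then $\nu(p)=K+1$.

For a run of any process, let $t_k$ be the first round with $\nu(p[t])\ge k$. Thus $0=t_1\le t_2\le\dots\le t_{K+1}\le\infty$.

### 3.2 Arbitrary processes

**Lemma 5 (Sequential discovery)** *Let $\vartheta>0$ and let (P1) hold. For every price adjustment process there are indices $j_1,\dots,j_K$ such that, with probability at least $\frac12$, either $t_{K+1}=\infty$ or $V[t_{K+1}]\ge K\vartheta/4$.*

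**Proof:**

Fix the random choices of the process, and draw the distinct indices uniformly at random. By (P1), the time $t_k$ and the vector $p[t_k]$ are determined by $j_1,\dots,j_{k-1}$. Call $k\le K$ *lucky* if

$$t_k<\infty,\qquad \|p[t_k]\|\le K\vartheta/2,\qquad p^{(j_k)}[t_k]>\vartheta/2.$$

A vector of norm at most $K\vartheta/2$ has at most $K^2$ components above $\vartheta/2$. Given its predecessors, $j_k$ is uniform on at least $4K^2$ values. So $k$ is lucky with probability at most $\frac14$. By Markov's inequality, with probability at least $\frac12$ at most $K/2$ values of $k$ are lucky.

Suppose that this happens and that $t_{K+1}<\infty$. If $\|p[t_k]\|>K\vartheta/2$ for some $k$, we are done, since $p[0]=0$. Otherwise, for at least $K/2$ values of $k$, the price of resource $j_k$ rises from at most $\vartheta/2$ in round $t_k$ to more than $\vartheta$ in round $t_{k+1}$. These time intervals do not overlap, so $V[t_{K+1}]\ge K\vartheta/4$.

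Averaging over the random choices of the process shows that some fixed indices have the required property. □

**Theorem 2 (Necessary movement)** *Let $0<\delta\le1/16$ and $0\le\varepsilon\le\delta$. For every price adjustment process there is a linear problem (15), with deterministic responses, which satisfies Assumptions 1 and 2 and has the following property. With probability at least $\frac12$, every round $t$ in which $p[t]$ is $\delta$-optimal satisfies*

$$V[t]\ge c\left(\sqrt{\ln\frac1\delta}+\frac\varepsilon{\delta^2}\right).$$

**Proof:**

By (P2), such a round satisfies $t\ge t_{K+1}$. For Problem A, the bound of Lemma 5 is $\sqrt K/8\ge c\sqrt{\ln(1/\delta)}$. For Problem B with $\varepsilon>0$, it is $K\varepsilon/2\ge c\varepsilon/\delta^2$. Choose the problem with the larger bound. □

Problem A uses $O(\ln^2(1/\delta))$ resources, and Problem B uses $O(1/\delta^4)$. We make no claim for a fixed number of resources.

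Let $V^*(\delta,\varepsilon)$ be the infimum of all $B$ for which some deterministic process always posts a $\delta$-optimal $p[t]$ with $V[t]\le B$. Here "always" refers to all problems, of any dimension, and all responses satisfying Assumptions 1 and 2.

**Theorem 3 (Least price movement)** *There is an absolute constant $c_0>0$ such that, for $0<\delta\le1/16$ and $0\le\varepsilon\le c_0\delta$,*

$$c\left(\sqrt{\ln\frac1\delta}+\frac\varepsilon{\delta^2}\right)\le V^*(\delta,\varepsilon)\le C\left(\sqrt{\ln\frac1\delta}+\frac\varepsilon{\delta^2}\right).$$

*The upper bound is attained within $C/\delta^2$ rounds by a process which uses only $\varepsilon$, $\delta$ and the excess supplies.*

**Proof:**

Let $C_1\ge1$ be the constant in Theorem 1(i), and put $c_0=1/(2C_1)$. The lower bound follows from Theorem 2.

For the upper bound, run DSME until round $T=\lceil4C_1^2/\delta^2\rceil$, and then post $q[T]$, which is $\delta$-optimal. The last move has length

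$$\|q[T]-p[T]\|\le\tau_{\bar N}\sigma_{\bar N}=\frac8{\bar N}+\varepsilon\sqrt{\bar N}\le\omega,\tag{16}$$

and $\omega\le C$ for this $T$. Theorem 1(iii) bounds the earlier movement. □

### 3.3 Method with averaging

With the parameters $\gamma[t]=1/\sqrt{t+1}$ suggested in [11], the prices of DSMA are

$$p[t]=\frac1{t+1}\sum_{s=1}^tp^+[s],\qquad p^+[s]=\frac1{S_s}\Big(-\sum_{l<s}g[l]\Big)_+,\qquad S_s=\sum_{l=1}^s\frac1{\sqrt l}.\tag{17}$$

Note that $\sqrt s\le S_s\le2\sqrt s$.

**Theorem 4 (Limitations of DSMA)** *Let $0<\delta\le1/16$ and $0\le\varepsilon\le\delta$. Apply (17) to Problem B with $j_k=k$, and suppose that $p[t]$ is $\delta$-optimal.*

*(i) If $\varepsilon=0$, then $V[t]\ge c\ln(1/\delta)$.*

*(ii) If $\varepsilon>0$, then $t\ge c\,\varepsilon^2/\delta^8$.*

**Proof:**

(i) By induction, good $s+1$ is produced in round $s<K$. Indeed, for $s\le K$ the first $s$ components of $p^+[s]$ then equal $(\frac12-s\zeta)/S_s\ge1/(8\sqrt s)$, and the others vanish. Hence $\nu(p[s])=s+1$, and (P2) gives $t\ge K$.

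Let $4s\le K$ and $s<k\le2s$. Then $p^{(k)}[s]=0$, whereas

$$p^{(k)}[4s]\ge\frac{2s+1}{4s+1}\cdot\frac1{16\sqrt s}\ge\frac1{32\sqrt s}.$$

So $\|p[4s]-p[s]\|\ge\frac1{32}$. Taking $s=1,4,16,\dots$ and using $K\ge4$, we get $V[t]\ge\lfloor\log_4K\rfloor/32\ge c\ln(1/\delta)$.

(ii) By (P2), $t\ge t_{K+1}$. Put $u_k=t_k+1$. Good $k$ is not produced before round $t_k$. So the $k$-th component of $p^+[s]$ vanishes for $s\le t_k$, and it is at most $l/(2\sqrt{u_k})$ for $s=t_k+l$. It follows that

$$2\varepsilon<p^{(k)}[t_{k+1}]\le\frac{(u_{k+1}-u_k)^2}{2u_k^{3/2}}.$$

Thus $u_{k+1}\ge u_k\big(1+2\sqrt\varepsilon\,u_k^{-1/4}\big)$. Since $(1+z)^{1/4}\ge1+z/8$ on $[0,1]$, we get $u_{k+1}^{1/4}\ge u_k^{1/4}+\sqrt\varepsilon/4$. Therefore $t\ge(1+K\sqrt\varepsilon/4)^4-1\ge c\,\varepsilon^2/\delta^8$. □

For $\varepsilon=c_0\delta$, the scheme (17) thus needs $\Omega(1/\delta^6)$ rounds on this problem, while the process of Theorem 3 needs $O(1/\delta^2)$.

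## 4 Optimal resource allocation

In the resource management problem of [11], producers $i=1,\dots,I$ have convex compact production sets $X_i$, concave profits $f_i$ and input matrices $A_i$:

$$\max_{x_i\in X_i}\ \sum_{i=1}^If_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^IA_ix_i\le b.\tag{18}$$

This is problem (1) with $A=(A_1,\dots,A_I)$. Suppose that producer $i$ maximizes the revenue $\pi_i(x_i,p)=f_i(x_i)-\langle p,A_ix_i\rangle$ up to a tolerance $\varepsilon_i$. Then (3) holds with $\varepsilon=\sum_i\varepsilon_i$.

DSME is decentralized in this setting. The manager updates $p[t]$ and $q[t]$ from the aggregated excess supply, and announces whether the round was an averaging round. If it was, each producer mixes the latest response into a private plan $x_i[t]$ with weight $\alpha_N$.

**Corollary 1 (Resource management)** *Let (18) satisfy Assumption 1, and let the manager know $\varepsilon=\sum_i\varepsilon_i\le1$. In every round $t\ge1$ of DSME, the plans $x_i[t]$ and the prices $q[t]$ form an approximate market equilibrium. Namely, each of*

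$$\sum_{i=1}^I\Big(\max_{x_i\in X_i}\pi_i(x_i,q[t])-\pi_i(x_i[t],q[t])\Big),\qquad \|(Ax[t]-b)_+\|,\qquad |\langle q[t],b-Ax[t]\rangle|$$

*is at most $C(1/\sqrt t+\varepsilon)$, while $V[t]\le C(\sqrt{\ln(t+1)}+\varepsilon t)$.*

**Proof:**

We omit the argument $t$. By Lemma 1, the first quantity satisfies

$$\Psi(q)-\ell_x(q)\le\Psi(q)-f(x)-\langle v,q\rangle=E-\tau_N\|v\|^2\le E.$$

For the third, $-\|v\|\|q\|\le\langle q,b-Ax\rangle\le\Psi(q)-f(x)$. Since (16) is valid in every round, $\|q\|\le\|p\|+\omega\le C\omega$. The assertions now follow from Lemma 3, (13), (14) and Theorem 1. □

The test problems (15) are of the form (18), with one producer, nonnegative inputs and positive supplies. Hence Theorem 3 remains valid when the class of problems is restricted to resource management.

## Appendix

In the first two proofs we omit the argument $t$ and the index $N$. Primes mark the values in the next round.

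**Proof of Lemma 1:**

We argue by induction. The vector $q'$ is a convex combination of $q$ and $p$, where $p$ has weight $\eta/\tau$ or $\beta$. So $q'\ge0$, and clearly $x'\in X$. Define

- in round 0: $\tilde v=g$ and $\tilde p=-\tau_{64}\,g$;
- in an extrapolation round: $\tilde v=v$ and $\tilde p=p-\eta v$;
- in an averaging round: $\tilde v=(1-\alpha)v+\alpha g$ and $\tilde p=p-hg$.

In all cases $p'=\tilde p_+$, $\tilde v\le b-Ax'$ and $\tilde p=q'-\tau'\tilde v$. For an averaging round, the last identity follows from $q'-p=(1-\beta)\tau v=(1-\alpha)\tau'v$ and $h=\alpha\tau'$.

Hence $v'=\min\{\tilde v,q'/\tau'\}$. In components with $\tilde p^{(j)}\ge0$, the pairs $(v',p')$ and $(\tilde v,\tilde p)$ agree. In the other components, $p'^{(j)}=0$ and $0\le v'^{(j)}<\tilde v^{(j)}$. Therefore

$$v'\le\tilde v,\qquad \|v'\|\le\|\tilde v\|,\qquad \langle v',p'\rangle\ge\langle\tilde v,\tilde p\rangle.\tag{19}$$

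It remains to show that $\|\tilde v\|\le\sigma'$. This holds in round 0, since $\sigma_{64}=1$, and it is immediate in an extrapolation round. In an averaging round, $\langle g,v\rangle<\frac78\sigma^2$ and $\alpha=\sigma^2/8$ give

$$\|\tilde v\|^2\le\sigma^2\Big((1-\alpha)^2+\frac74\alpha(1-\alpha)+\frac\alpha8\Big)\le\sigma^2\Big(1-\frac1N\Big)\le\sigma_{N+1}^2.\qquad\square$$

**Proof of Lemma 2:**

Put $\Lambda=f(x)+\langle v,p\rangle$. Then $E=\Psi(q)-\Lambda$, and $\Lambda\le\Psi(p)$ by (7). From (3) and $p=q-\tau v$ we have

$$\Psi(p)\le\ell_y(q)-\tau\langle g,v\rangle+\varepsilon\le\Psi(q)-\tau\langle g,v\rangle+\varepsilon.\tag{20}$$

Recall from (6) that $\varepsilon\le\tau\sigma^2/8$.

*Extrapolation.* Here (20) gives $\Psi(p)\le\Psi(q)-\frac34\tau\sigma^2$. Since $q'=q+\frac\eta\tau(p-q)$, convexity yields $G'\le G-\frac34\eta\sigma^2$. By (19), $\Lambda'\ge\Lambda-\eta\|v\|^2\ge\Lambda-\eta\sigma^2$, and the estimate for $E$ follows. Taking positive parts does not increase the distance to $p^*$, so

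$$D'\le D-\eta\langle v,p-p^*\rangle+\tfrac12\eta^2\sigma^2.$$

Together with (8), this proves (9).

*Averaging.* Put $d_N=\sigma^2-\langle g,v\rangle$ and $r_N=\tau d_N/N$. Then $d_N>\sigma^2/8$, so that $\varepsilon\le\xi/8\le Nr_N$. By (20),

$$\Psi(p)-\Psi(q)\le Nr_N.\tag{21}$$

Convexity and (6) give $G'\le G+\beta(\Psi(p)-\Psi(q))\le G+9r_N$.

Next, $\langle\tilde v,g\rangle\le\frac78\sigma^2+\alpha=\sigma^2$. By (19), the concavity of $f$ and (3),

$$\Lambda'\ge(1-\alpha)\Lambda+\alpha\ell_y(p)-h\langle\tilde v,g\rangle\ge\Lambda+\alpha(\Psi(p)-\Lambda)-\alpha\varepsilon-h\sigma^2.$$

Here $\alpha\varepsilon\le8r_N$ and $h\sigma^2\le9\xi/N\le72r_N$. Using $0\le\beta-7/N\le2/N$, (21) and $\Psi(p)\ge\Lambda$, we obtain

$$\begin{aligned}E'&\le E+\beta\big(\Psi(p)-\Psi(q)\big)-\alpha\big(\Psi(p)-\Lambda\big)+80r_N\\&\le E+\frac7N\big(\Psi(p)-\Psi(q)\big)-\frac7N\big(\Psi(p)-\Lambda\big)+82r_N=\Big(1-\frac7N\Big)E+82r_N.\end{aligned}$$

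By (3), $\langle g,p-u\rangle\ge\Psi(p)-\Psi(u)-\varepsilon$ for all $u\ge0$. Hence, in a round of either type,

$$\tfrac12\|(p-hg)_+-u\|^2\le\tfrac12\|p-u\|^2-h\big(\Psi(p)-\Psi(u)\big)+h\Big(\varepsilon+\frac h2\Big).\tag{22}$$

Taking $u=p^*$ and using (6) gives $D'\le D+\xi^2$. This proves (10).

*Sum of the $r_N$.* By (19), extrapolations do not increase $\|v\|$. In an averaging round,

$$\|v'\|^2\le(1-\alpha)^2\|v\|^2+2\alpha(1-\alpha)(\sigma^2-d_N)+\alpha^2\le\|v\|^2-\alpha d_N+3\alpha\sigma^2.$$

Summation over block $i$ yields

$$\sum\alpha_Nd_N\le\sigma_{M_i}^2+3\sum_{N\ge M_i}\alpha_N\sigma_N^2\le\frac C{M_i}.$$

It remains to note that $r_N=\tau_N\alpha_Nd_N/8$, and that $\tau_N\le M_i^{-1/2}+\varepsilon M_i$ in this block. □

**Proof of Lemma 4:**

Let $s\in\{1,\dots,T\}$ be the least index such that $N[s]\ge\bar N/2$ and all rounds $s,\dots,T-1$ are averaging rounds. The index $T$ has these properties, so $s$ exists.

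Put $\xi=\xi_{\bar N}$ and $h[t]=h_{N[t]}$. By (6), $c\xi\le h[t]\le C\xi$ for $s\le t\le T$. For $s\le a\le T$ define

$$H_a=\sum_{t=a}^Th[t],\qquad F_a=\frac1{H_a}\sum_{t=a}^Th[t]\,\Psi(p[t]).$$

We sum (22) over $t=a,\dots,T$, bounding its left-hand side from below by zero for $t=T$. This gives

$$F_a\le\Psi(u)+\frac{\|p[a]-u\|^2}{2H_a}+C\xi\quad\text{for all }u\ge0.\tag{23}$$

In particular, $F_a\le\Psi(p[a])+C\xi$. For $a<T$ it follows that

$$H_{a+1}F_{a+1}=H_aF_a-h[a]\Psi(p[a])\le H_{a+1}F_a+C\xi h[a],$$

and thus $F_{a+1}\le F_a+C\xi/(T-a)$. Since $T-s\le\bar N$,

$$\Psi(p[T])=F_T\le F_s+C\xi\ln\bar N.\tag{24}$$

We claim that $F_s-\Psi^*\le C\omega/\sqrt{\bar N}$. Note that $\xi\le C\omega/\sqrt{\bar N}$. Also, Lemma 3 applied in round $t$ gives $G[t]\le C\omega/\sqrt{\bar N}$ whenever $N[t]\ge\bar N/2$. By the choice of $s$, there are three cases.

- If $s=1$, then $\bar N\le128$. Moreover, $F_s-\Psi^*\le\|p[1]-p^*\|+C\xi\le C$.
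- If round $s-1$ is an extrapolation, then $N[s-1]=N[s]$ and $\|p[s]-p[s-1]\|\le16/\bar N$. By Lemma 2, $\Psi(p[s-1])\le\Psi(q[s-1])$. Hence $F_s-\Psi^*\le G[s-1]+16/\bar N+C\xi$.
- Otherwise $N[s]-1<\bar N/2$. Then $T-s+1>\bar N/2$, so $H_s\ge c\xi\bar N$. By Lemma 1, $\|p[s]-q[s]\|^2\le\xi_{N[s]}^2N[s]/64\le C\xi^2\bar N$. Now (23) with $u=q[s]$ gives $F_s-\Psi^*\le G[s]+C\xi$.

This proves the claim. The lemma follows from (24), because $\xi\ln\bar N\le8\varepsilon\ln\bar N+C/\sqrt{\bar N}$. □
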